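\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfz}{\mathbf z}
\newcommand{\bfe}{\mathbf e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A short analysis of UGA]{A Short Analysis of Universal Greedy Algorithms\\ for Graph Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph sparsification asks for a reweighted subgraph with few edges and nearly the same Laplacian. Lai, Xie and Xu proved that, under certain assumptions, their universal greedy approach (UGA) gives spectral approximations with $n/\epsilon^2$ terms, both for graphs and for sums of rank-one matrices. We derive both guarantees from one classical inequality. It telescopes to give the rate of convergence, and by convexity it also gives the signs of the coefficients, which never have to be computed. We show by example that the ratio of lengths in their rank-one theorem must be read as a ratio of squared lengths. We also give an edge selection rule that attains their running time $O(m+n^2/\epsilon^2)$ and produces positive weights.
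\end{abstract}

\maketitle

\section{Introduction}
A spectral sparsifier is a sparse graph that can stand in for a dense one in computations with the Laplacian. Let $G=(V,E,\mathbf w)$ be a simple graph with $n$ vertices, $m\ge1$ edges and positive weights. Its Laplacian is
\[
L_G=\sum_{e\in E}w_e\phi_e,\qquad \phi_{\{u,v\}}=(\bfe_u-\bfe_v)(\bfe_u-\bfe_v)^\top .
\]
More generally, let $B=\sum_{j=1}^m\bfv_j\bfv_j^\top$ with nonzero $\bfv_j\in\R^n$. The \emph{positive subset selection} problem asks for weights $c_j\ge0$, few of them nonzero, such that
\begin{equation}\label{goal}
(1-\eta)B\preceq\sum_{j=1}^m c_j\bfv_j\bfv_j^\top\preceq(1+\eta)B
\end{equation}
with $\eta$ small.

Lai, Xie and Xu \cite{LXX} treat both problems by one iteration, the \emph{universal greedy approach} (UGA). To approximate a matrix $T\neq0$, it starts from $L_0=0$, selects a rank-one matrix $Y_i$ by looking at the residual $R_{i-1}=T-L_{i-1}$, and puts
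\begin{equation}\label{uga}
L_i=a_iL_{i-1}+b_iY_i,\qquad (a_i,b_i)\in\arg\min_{(a,b)\in\R^2}\|T-aL_{i-1}-bY_i\|_F .
\end{equation}
The purpose of this paper is to give a short proof of their main result on this iteration. Theorem numbers in \cite{LXX} refer to the arXiv version.

\subsection{Related work}
Spectral sparsifiers were introduced by Spielman and Teng \cite{ST}. Batson, Spielman and Srivastava \cite{BSS} showed that $O(n/\eta^2)$ terms always suffice in \eqref{goal}. For recent deterministic constructions, see Ivanov \cite{Iv} and Li and Vaughn \cite{LV}. These results concern other algorithms, and we do not use them.

In approximation theory, \eqref{uga} is Temlyakov's greedy algorithm with free relaxation \cite{Te}. The analysis in \cite{LXX} establishes orthogonality relations, uses them to bound the decrease of $\|R_i\|_F^2$, and solves the resulting quadratic recurrence by a lemma of DeVore and Temlyakov \cite{DT}. Petrova \cite{Pe} and Campbell and Broderick \cite{CB} take the same route for closely related algorithms. Nonnegativity is proved separately in \cite{LXX} and \cite{CB}, from explicit formulas for the optimal step.

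We use instead the inequality \eqref{key} below. It is the one behind Jones's lemma \cite{Jo} and Novikoff's perceptron bound \cite{No}, and Lemma~\ref{main}(a) is their argument. The idea that an optimal first step keeps the later steps feasible appears in \cite[Section 3]{CB}. What we add is that \eqref{key} and convexity settle the signs as well, so that the whole analysis rests on this one inequality.

\subsection{Motivation and contribution}
The main result of \cite{LXX} has two halves.
\begin{itemize}
\item For subset selection, under an assumption on a parameter $K$, UGA achieves \eqref{goal} with at most $\operatorname{rank}(B)/\epsilon^2$ positive weights and $\eta=\epsilon/\gamma$, in time $O(mn^2/\epsilon^2)$ \cite[Theorems 2.1, 2.3, 2.11]{LXX}. Here $K$ and $\gamma$ are given by \eqref{Kgamma}.
\item For graphs, under assumptions on $\Tr L_G$ and on the final residual, UGA approximates $L_G$ within $1\pm O(\epsilon)$ after $n/\epsilon^2$ steps \cite[Theorem 3.13]{LXX}.
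\end{itemize}
We prove these as Theorems~\ref{subset} and~\ref{graph}, for the same algorithms and under the same assumptions. We never solve the minimization in \eqref{uga}, and only compare it with the trial point $(a,b)=(1-\lambda,\lambda)$. This removes the orthogonality relations, the linear independence lemma, the descent lemma, the quadratic recurrence and Cramer's rule.

Two points in \cite{LXX} need care. First, $\gamma$ is defined there twice. Section 2.3, where the estimate is proved, uses squared lengths, while equation (20) and the abstract use lengths. We follow the first definition, because the theorem is false with the second (Example~\ref{ex}).

Second, the time $O(m+n^2/\epsilon^2)$ in \cite[Theorem 3.1]{LXX} does not include the cost of locating the best edge. For that exact rule we obtain the bound only with an extra factor $\log n$ (Remark~\ref{fullcost}). We prove the bound itself for a cheaper rule, to which Theorem~\ref{graph} applies equally.

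\subsection{Notation and organization}
We write $\ip XY=\Tr(X^\top Y)$, $\|X\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the Euclidean and operator norms. Running times count arithmetic operations and comparisons, and ties are broken arbitrarily. If some $R_i$ is zero, the iteration stops and $L_i$ serves for all later indices. Note that $\|R_i\|_F$ is nonincreasing, and that multiplying $Y_i$ by a nonzero scalar does not change $L_i$.

Section 2 treats subset selection and Section 3 treats graphs. Section 4, which the main proofs do not use, recovers the other convergence estimates of \cite{LXX} and gives the example.

\section{The nonnegative UGA for subset selection}
Let $\bfu_1,\dots,\bfu_m\in\R^r$ be nonzero vectors with $\sum_j\bfu_j\bfu_j^\top=I_r$, and put
\begin{equation}\label{Kgamma}
K=\min\Big\{\sum_js_j:\ s_j\ge0,\ \sum_js_j\bfu_j\bfu_j^\top=I_r\Big\},\qquad
\gamma=\frac{\min_j\|\bfu_j\|_2^2}{\max_j\|\bfu_j\|_2^2}.
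\end{equation}

\begin{algorithm}[H]
\caption{The nonnegative UGA of \cite{LXX}}\label{alg1}
Set $T=I_r$ and $L_0=0$. For $i=1,\dots,t$:
\begin{enumerate}
\item[1:] Choose $j_i$ maximizing $\bfu_j^\top R_{i-1}\bfu_j$.
\item[2:] Apply \eqref{uga} with $Y_i$ a positive multiple of $\bfu_{j_i}\bfu_{j_i}^\top$.
\end{enumerate}
Return $L_t=\sum_jc_j\bfu_j\bfu_j^\top$ and its coefficients, at most $t$ of which are nonzero.
\end{algorithm}

\subsection{Computational complexity}
\begin{theorem}\label{cost1}
Each iteration of Algorithm~\ref{alg1} takes time $O(mr)$.
\end{theorem}
\begin{proof}
As in \cite{LXX}, store the $m$ numbers $\bfu_j^\top L_i\bfu_j$ along with $L_i$ and its coefficients. Updating these numbers requires only the $m$ products $\bfu_j^\top\bfu_{j_i}$. Everything else costs $O(m+r^2)$, and $r\le m$.
\end{proof}

\subsection{Nonnegativity and convergence}
\begin{theorem}\label{iso}
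Let $A=K\max_j\|\bfu_j\|_2^2$. For every $i\ge0$, the iterate $L_i$ of Algorithm~\ref{alg1} has nonnegative coefficients, and $\|R_i\|_F\le A/\sqrt{i+1}$.
\end{theorem}

Both assertions come from the following lemma, which will also serve for graphs.

\begin{lemma}\label{main}
In the iteration \eqref{uga}, suppose that $\|T\|_F\le A$ and that, at every step,
\begin{equation}\label{obtuse}
\ip{R_{i-1}}{T-Y_i}\le0,\qquad \|T-Y_i\|_F\le A .
\end{equation}
\begin{enumerate}
\item[(a)] Then $\|R_i\|_F\le A/\sqrt{i+1}$ for all $i\ge0$.
\item[(b)] If, in addition, no multiple of any $Y_i$ is closer to $T$ than $L_1$ is, then $b_i>0$ at every step and $a_i>0$ at every step after the first.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le\lambda\le1$, the trial point $(1-\lambda,\lambda)$ gives
\begin{equation}\label{key}
\|R_i\|_F^2\le\|(1-\lambda)R_{i-1}+\lambda(T-Y_i)\|_F^2\le(1-\lambda)^2\|R_{i-1}\|_F^2+\lambda^2A^2 .
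\end{equation}

(a) For $\lambda=1/(i+1)$ this reads $(i+1)^2\|R_i\|_F^2\le i^2\|R_{i-1}\|_F^2+A^2$. Summing, we get $(i+1)^2\|R_i\|_F^2\le(i+1)A^2$.

(b) The set of improving steps
\[
U=\{(a,b)\in\R^2:\ \|T-aL_{i-1}-bY_i\|_F<\|R_{i-1}\|_F\}
\]
is convex. By \eqref{key} it contains $(1-\lambda,\lambda)$ for small $\lambda>0$, and so it contains the minimizer $(a_i,b_i)$. It misses the line $b=0$, because $L_{i-1}$ is the closest to $T$ among its own multiples. For $i\ge2$ it also misses the line $a=0$, because $\|T-bY_i\|_F\ge\|R_1\|_F\ge\|R_{i-1}\|_F$. A convex set that misses a line lies on one side of it, which gives the stated signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso}]
By the definition of $K$, the matrix $I_r$ is a convex combination of the matrices $K\bfu_j\bfu_j^\top$. Taking traces gives $r\le A$, so $\|I_r\|_F\le A$. Among these matrices, $Y_i=K\bfu_{j_i}\bfu_{j_i}^\top$ has the largest inner product with $R_{i-1}$. Hence $\ip{R_{i-1}}{I_r-Y_i}\le0$.

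If $Y$ is a multiple of some $\bfu_j\bfu_j^\top$ and $x=\Tr Y$, then
\[
\|I_r-Y\|_F^2=r-2x+x^2 .
\]
This convex function of $x$ is at most $A^2$ at $x=0$ and at $x=A$. As $0\le\Tr Y_i\le A$, we get $\|I_r-Y_i\|_F\le A$. Its minimum $r-1$ is the same for every $j$, so the hypothesis of Lemma~\ref{main}(b) holds too. Now apply the lemma.
\end{proof}

\subsection{General positive semidefinite matrices}
Let $B=\sum_j\bfv_j\bfv_j^\top$ have rank $r$. In time $O(mn^2)$, Gram--Schmidt factors the matrix with rows $\bfv_j^\top$ as $QC$, where $Q\in\R^{m\times r}$ has orthonormal columns. Let $\bfu_j^\top$ be the rows of $Q$. Then
\[
\sum_j\bfu_j\bfu_j^\top=I_r,\qquad \bfv_j=C^\top\bfu_j,\qquad B=C^\top C .
\]
Up to a common orthogonal map, these are the vectors $\bfu_j$ of \cite[Section 2.4]{LXX}. Define $K$ and $\gamma$ by \eqref{Kgamma}.

\begin{theorem}\label{subset}
Suppose that $K\le m/\sqrt r$, and let $\epsilon>0$. After any number $t\ge\lfloor r/\epsilon^2\rfloor$ of steps, the coefficients $c_j$ of Algorithm~\ref{alg1} are nonnegative and satisfy
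\[
(1-\epsilon/\gamma)B\preceq\sum_jc_j\bfv_j\bfv_j^\top\preceq(1+\epsilon/\gamma)B .
\]
For $t=\lfloor r/\epsilon^2\rfloor$, at most $r/\epsilon^2$ of them are nonzero, and the total time is $O(mn^2+mr^2/\epsilon^2)$.
\end{theorem}
\begin{proof}
Since $\min_j\|\bfu_j\|_2^2\le r/m$, we have $A\le Kr/(m\gamma)\le\sqrt r/\gamma$. As $t+1>r/\epsilon^2$, Theorem~\ref{iso} gives $c_j\ge0$ and $\|R_t\|_2\le\|R_t\|_F\le\epsilon/\gamma$. Multiply $\pm R_t\preceq(\epsilon/\gamma)I_r$ by $C^\top$ on the left and by $C$ on the right. The time follows from Theorem~\ref{cost1}.
\end{proof}

\begin{remark}
The abstract of \cite{LXX} quotes the time $O(mn^2+n^3/\epsilon^2)$, whereas its Theorem 2.1 proves $O(mn^2/\epsilon^2)$. The smaller figure can be reached by a different algorithm, based on the averaging argument of \cite[Section 2]{ABMT}.

Let $\epsilon<1$ and $t=\lfloor r/\epsilon^2\rfloor\ge r$. Write $I_r=\sum_jp_jP_j$ with $p_j=\|\bfu_j\|_2^2/r$ and $P_j=\bfu_j\bfu_j^\top/p_j$. Lay intervals of lengths $p_j$ end to end, and cut $[0,1]$ into $t$ equal parts. This gives $I_r=\frac1t\sum_{i\le t}T_i$, where the $T_i$ are convex combinations of the $P_j$ with at most $m+t$ terms in all. Put $Z_0=0$, and choose $Y_i$ among the $P_j$ occurring in $T_i$ to minimize the norm of $Z_i=Z_{i-1}+T_i-Y_i$. By averaging, $\|Z_i\|_F^2-\|Z_{i-1}\|_F^2\le r^2-\|T_i\|_F^2\le r^2-r$, since $\Tr T_i=r$. Hence $\|I_r-\frac1t\sum_iY_i\|_F^2\le(r^2-r)/t\le r^2/(t+1)\le A^2/(t+1)$, at cost $O((m+t)r^2)$.
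\end{remark}

\section{The UGA for graphs}
\subsection{The algorithm}
For a vertex $v$, let $d_v=\sum_{e\ni v}w_e$ be its degree and $S_v=\sum_{e\ni v}w_e\phi_e$ the Laplacian of its star. With the full rule, the following is Algorithm 2 of \cite{LXX}. The star rule is our cheaper alternative.

\begin{algorithm}[H]
\caption{UGA for graphs}\label{alg2}
Set $T=L_G$ and $L_0=0$, and fix one of the two rules below. For $i=1,\dots,t$:
\begin{enumerate}
\item[1:] \emph{Full rule:} choose $e_i\in E$ maximizing $|\ip{R_{i-1}}{\phi_e}|$.\\
\emph{Star rule:} choose $e_1$ by the full rule. For $i\ge2$, choose a non-isolated vertex $v$ maximizing $\ip{R_{i-1}}{S_v}/d_v$, and then an edge $e_i\ni v$ maximizing $\ip{R_{i-1}}{\phi_e}$.
\item[2:] Apply \eqref{uga} with $Y_i$ a nonzero multiple of $\phi_{e_i}$.
\end{enumerate}
Return $L_t$, a combination of at most $t$ of the matrices $\phi_e$.
\end{algorithm}

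\subsection{Computational complexity}
\begin{theorem}\label{cost2}
For $\epsilon\in(0,1)$ and $t=O(n/\epsilon^2)$, Algorithm~\ref{alg2} with the star rule takes time $O(m+n^2/\epsilon^2)$.
\end{theorem}
\begin{proof}
In time $O(m+n^2)$, put the weights in an $n\times n$ array, with zeros for non-edges, and compute $e_1$ and all $d_v$, $\ip{L_G}{\phi_e}$ and $\ip{L_G}{S_v}$. Store $L_i$ as $\sigma\tilde L$, where $\sigma$ is a scalar and $\tilde L$ is an array. Also store $\|L_i\|_F^2$, $\ip{L_i}{L_G}$ and the $n$ numbers $\ip{L_i}{S_v}$.

Each $\phi_e$ has four nonzero entries, so the star rule costs $O(n)$ and $(a_i,b_i)$ is found in time $O(1)$. The update multiplies $\sigma$ by $a_i$ and changes four entries of $\tilde L$. Here $\sigma$ stays nonzero, since we may take $a_1=1$, and the later $a_i$ are positive by Theorem~\ref{conv}. The stored numbers are updated by bilinearity in time $O(n)$, because for $e=\{x,y\}$ the product $\ip{\phi_e}{S_v}$ equals $d_v+3w_e$ if $v\in e$, and $w_{\{v,x\}}+w_{\{v,y\}}$ otherwise.
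\end{proof}

\begin{remark}\label{fullcost}
For the full rule, \cite{LXX} counts the $O(n)$ nonzero products $\ip{\phi_e}{\phi_{e_i}}$ in each step. However, the factor $a_i$ also changes the scores of the other edges, and scanning them for the maximum costs $O(m)$. The scan can be avoided. The score of $e$ is $p_e-\sigma q_e$, with $p_e=\ip{L_G}{\phi_e}$ and $q_e=\ip{\tilde L}{\phi_e}$, and fewer than $2n$ of the points $(p_e,q_e)$ move in a step. Brodal and Jacob \cite{BJ} maintain $m$ points in the plane under insertions, deletions and queries for an extreme point in a given direction, in amortized time $O(\log m)$ per operation. So the full rule runs in time $O((m+n^2/\epsilon^2)\log n)$. We do not know how to remove the logarithm.
\end{remark}

\subsection{Convergence}
\begin{theorem}\label{conv}
With either rule, $\|R_i\|_F\le2\Tr(L_G)/\sqrt{i+1}$ for all $i\ge0$, and $a_i>0$ at every step after the first. With the star rule, all selected edges have positive weights.
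\end{theorem}
\begin{proof}
Let $W=\sum_ew_e=\frac12\Tr L_G$, so that $L_G$ is a convex combination of the matrices $W\phi_e$. For the full rule, take $Y_i=\pm W\phi_{e_i}$ with the sign of $\ip{R_{i-1}}{\phi_{e_i}}$. For the star rule, take $Y_i=W\phi_{e_i}$. In that case $\sum_vS_v=2L_G$ and $\sum_vd_v=2W$ give, for $i\geq2$,
\[
\ip{R_{i-1}}{\phi_{e_i}}\ge\ip{R_{i-1}}{S_v}/d_v\ge\ip{R_{i-1}}{L_G}/W .
\]
The two choices of $Y_1$ agree, since $\ip{L_G}{\phi_e}>0$. So with either rule $\ip{R_{i-1}}{L_G-Y_i}\le0$. Also $\|L_G\|_F\le\Tr L_G=\|Y_i\|_F$, so Lemma~\ref{main} applies with $A=2\Tr L_G$. The hypothesis of part (b) holds because the $\phi_e$ have equal norms and $e_1$ maximizes $|\ip{L_G}{\phi_e}|$.
\end{proof}

\subsection{Spectral sparsification}
Let $G$ have $k$ connected components, so that $\lambda_{k+1}$ is the smallest nonzero eigenvalue of $L_G$. The assumptions below are those of \cite[Theorem 3.13]{LXX}, with the constants named.

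\begin{theorem}\label{graph}
Run Algorithm~\ref{alg2}, with either rule, for $t\ge\lfloor n/\epsilon^2\rfloor$ steps. If
\[
\Tr L_G\le C_1\sqrt{n(n-k)}\,\lambda_{k+1}\qquad\text{and}\qquad\|R_t\|_2\le C_2\|R_t\|_F/\sqrt{n-k},
\]
then $(1-2C_1C_2\epsilon)L_G\preceq L_t\preceq(1+2C_1C_2\epsilon)L_G$.
\end{theorem}
\begin{proof}
Theorem~\ref{conv} and the two assumptions give $\|R_t\|_2\le2C_1C_2\epsilon\lambda_{k+1}$. The vectors in $\ker L_G$ are constant on components, so every $\phi_e$ annihilates them, and hence so does $R_t$. If $\Pi$ is the orthogonal projection onto $(\ker L_G)^\perp$, it follows that
\[
\pm R_t\preceq\|R_t\|_2\,\Pi\preceq(\|R_t\|_2/\lambda_{k+1})L_G\preceq 2C_1C_2\epsilon L_G.\qedhere
\]
\end{proof}

\section{Further estimates and an example}
In this section we also use the relation $\ip{R_i}{L_i}=0$, which holds because $L_i$ is an orthogonal projection of $T$.

\subsection{The other convergence estimates}
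\begin{theorem}\label{sharp}
If the first inequality in \eqref{obtuse} holds at every step and $R_i\ne0$, then
\[
\|R_i\|_F^{-2}\ge\|T\|_F^{-2}+\sum_{\ell=1}^i\|Y_\ell\|_F^{-2}.
\]
\end{theorem}
\begin{proof}
We have $\ip{R_{i-1}}{Y_i}\ge\ip{R_{i-1}}{T}=\|R_{i-1}\|_F^2$. Hence $\ip{R_{i-1}}{R_{i-1}-Y_i}\le0$ and $\|R_{i-1}-Y_i\|_F\le\|Y_i\|_F$. Replacing $Y_i$ by $L_{i-1}+Y_i$ does not change $L_i$, and it turns $T-Y_i$ into $R_{i-1}-Y_i$. So the outer inequality in \eqref{key} holds with $A=\|Y_i\|_F$. Minimizing over $\lambda$ gives $\|R_i\|_F^{-2}\ge\|R_{i-1}\|_F^{-2}+\|Y_i\|_F^{-2}$, and we sum over the steps.
\end{proof}

With $\|Y_\ell\|_F=K\|\bfu_{j_\ell}\|_2^2$ this gives \cite[Theorem 2.8]{LXX}, and with $\|Y_\ell\|_F=\Tr L_G$ it gives \cite[Theorem 3.12]{LXX}. It also gives their geometric estimate.

\begin{corollary}
Let $\epsilon\in(0,1)$, $s=\lceil n/\epsilon^2\rceil\le m$ and $\delta=\min\{1-\frac1{2m},\,1-\frac{\epsilon^2}{4n}\}^{1/2}$. Then Algorithm~\ref{alg2} satisfies $\|R_i\|_F\le\delta^i\|L_G\|_F$ for $0\le i\le s+1$.
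\end{corollary}
\begin{proof}
We have $(\Tr L_G)^2\le n\|L_G\|_F^2$. From $n<s\le\min\{m,2n/\epsilon^2\}$ we get $n+i\le2s$ and $\delta^2\ge1-\frac1{2s}$. By Theorem~\ref{sharp} and Bernoulli's inequality,
\[
\frac{\|R_i\|_F^2}{\|L_G\|_F^2}\le1-\frac i{n+i}\le1-\frac i{2s}\le\delta^{2i}.\qedhere
\]
\end{proof}

The algorithm in \cite{LXX} stops at $i=s+1$, so this covers every iterate it computes. For these iterates and any matrix $L_\epsilon$, the triangle inequality gives
\[
\|L_i-L_\epsilon\|_F\le\|L_G-L_\epsilon\|_F+\delta^i\|L_G\|_F .
\]
This is the estimate of \cite[Theorem 3.2]{LXX}, with its constant $2$ replaced by $1$ and without its alternative case.

\subsection{The lengths must be squared}
\begin{example}\label{ex}
We show that Theorem~\ref{subset} fails if $\gamma$ is replaced by the ratio of lengths $\sqrt\gamma$. Let $n=2500$, $\bfz=(1,\dots,1)^\top/\sqrt n$, $\tau^2=6/(n-1)$, and
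\[
X=\{\bfe_u-\bfe_v:u<v\},\qquad D=X\cup\{(\bfx\pm\tau\bfz)/2:\bfx\in X\}.
\]
Then $\sum_{\bfx\in X}\bfx\bfx^\top=n(I_n-\bfz\bfz^\top)$ and $\sum_{\bfx\in D}\bfx\bfx^\top=\frac{3n}2I_n$. Take one copy of $D$ and $100$ copies of $\frac1{10}D$, and divide all these vectors by $\sqrt{3n}$. The resulting family has
\[
B=I_n,\qquad m=101|D|,\qquad K\le2|D|<m/\sqrt n,\qquad\sqrt\gamma>1/20 .
\]
For $\epsilon=1/20$, the unsquared statement would make $L_i$ positive definite after $n/\epsilon^2=400n$ steps. We claim that in fact the first $400n+1$ selected vectors all lie in $X$, so that $L_i\bfz=0$ throughout. The common factor $1/\sqrt{3n}$ does not affect the iterates, and we drop it.

Suppose that the first $i\le400n$ selected vectors lie in $X$, and let $\theta=\Tr L_i=\|L_i\|_F^2$. The diagonal entries of $L_i$ sum to $\theta$, and its at most $2i$ nonzero off-diagonal entries sum to $-\theta$. For $i\ge1$, Cauchy--Schwarz gives $\theta\ge\theta^2/n+\theta^2/(2i)$. Therefore
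\[
\Tr R_i=n-\theta\ge\frac{n^2}{n+2i}\ge\frac{2500}{801}>3,
\]
and this also holds for $i=0$. Since $R_i\bfz=\bfz$, averaging over $X$ gives
\[
g:=\max_{\bfx\in X}\bfx^\top R_i\bfx\ge\frac{2(\Tr R_i-1)}{n-1}>\frac{\tau^2}3 .
\]
A vector $(\bfx\pm\tau\bfz)/2$ has score at most $(g+\tau^2)/4<g$, and a vector of $\frac1{10}D$ has score at most $g/100$. So the next selected vector lies in $X$ as well, however ties are broken.
\end{example}

\end{document}
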